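# Identifying Noisy Partial Labelers When Most Are Better than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labelers vote for sets of classes, and a label model estimates their accuracies without ground truth. The existing guarantee for this model is generic. It excludes an unspecified null set of parameters and leaves label swapping to the informal assumption that most labelers beat random guessing. We ask what that assumption guarantees by itself. We prove that for almost every class–attribute table with $k$ classes and at least $C\log k$ attribute detectors, the answer is a coding condition. The model is identifiable on the entire set of parameters with at most $f$ no-better-than-random detectors per class if and only if the table has minimum distance at least $2f+3$. Thus "most" means three quarters, and $\Theta(\log k)$ detectors are necessary and sufficient. Published criteria of comparable generality need $2k-1$. For any fixed majority above one half, we show that every failure of identifiability up to label swapping is witnessed by a bounded number of classes. Neither fraction can be lowered. The proofs rest on a new bound on the number of sign patterns of low-rank families of product vectors.

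## 1 INTRODUCTION

Programmatic weak supervision replaces hand labels with the votes of noisy heuristics (Ratner et al., 2016). Yu, Ding, and Bach (2022) extended it to *partial labeling functions* (PLFs), whose votes are sets of classes. Their leading example is an attribute detector: a stripe detector votes for {TIGER, ZEBRA} or for {HORSE, LION}. Their label model gives each PLF a separate unknown accuracy on each class. They prove that it is generically identifiable up to label swapping. They then set swapping aside on the grounds that most PLFs do better than chance.

A user chooses the attributes but cannot choose the accuracies, or check that they avoid an exceptional set. This suggests a question. *Can the label sets be chosen so that, whenever most PLFs beat chance, the votes determine the parameters?* If so, how large a majority is needed, and how many PLFs?

The question is difficult because beating chance constrains only signs. It puts the mean vote vector of each class in a known orthant and says nothing about magnitudes. Even unanimous success can be insufficient. For the four animals above, we give two better-than-random parameter settings with identical vote distributions, although the condition of Yu et al. holds.

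We answer the question for almost all label sets. First, with $n\ge C\log k$ detectors, the number of faults that can be tolerated is determined exactly by minimum distance. Second, with a smaller majority, all obstructions to identifiability have bounded size. Third, the logarithmic guarantee extends to rare attributes and to PLFs with many outputs. Finally, we prove lower bounds, valid for all tables of attribute detectors, that match both the order $\log k$ and the required majorities.

## 2 RELATED WORK

Label models descend from Dawid and Skene (1979). With attribute detectors, the model of Yu et al. is a mixture of $k$ binary product distributions. Allman et al. (2009) showed that such mixtures are generically identifiable from $2\lceil\log_2k\rceil+1$ variables. Their argument groups the variables and applies Kruskal's theorem, whose rank hypotheses depend on the unknown accuracies.

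Combinatorial guarantees that hold at every admissible parameter have required many more variables. Tahmasebi et al. (2018) and Gordon et al. (2024) use $2k-1$ variables that each separate all classes. The condition of Gordon and Schulman (2022) for linear independence of the components needs $k-1$ variables. The criterion of Lovitz and Petrov (2023), applied to individual detectors, asks that every $m$ classes be split by $2m-1$ detectors. We use their splitting theorem. What we add is that signs alone force *groups* of detectors to have large rank.

Restricted latent class models can be strictly identifiable from few items (Xu, 2017; Gu and Xu, 2020; Lin and Xu, 2026). Those models tie response probabilities together across classes by equalities, whereas all $nk$ accuracies are free here. Reading a class–attribute table as a code goes back to Dietterich and Bakiri (1995).

Counting sign patterns to show that a random matrix has no low-rank realization is a strategy of Alon et al. (1985). Such counts usually come from real algebraic geometry (Warren, 1968). Applied directly here they are trivial, since there are as many real variables as signs. Rónyai et al. (2001) bounded numbers of *zero* patterns by the dimension of a space of polynomials. We obtain a bound of that kind for *sign* patterns from the sign-rank theorem of Forster (2002).

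## 3 IDENTIFIABILITY AT EVERY PARAMETER

We define the model (Section 3.1), state the main results (Section 3.2), and extend them to other PLFs (Section 3.3).

### 3.1 Label Model

**Setup** There are $k\ge2$ classes with probabilities $\pi_j>0$, and $n$ detectors described by a known table $A\in\{\pm1\}^{n\times k}$. Detector $i$ votes $+1$ or $-1$, meaning the set of classes with that entry in row $i$. When it votes on class $j$, it outputs $A_{ij}$ with probability $\alpha_{ij}\in[0,1]$. Detectors are independent given the class. For convenience we allow constant rows.

As in Yu et al., each detector votes with a positive probability that does not depend on the class. These propensities are observable. The remaining information is the distribution given that nobody abstains, which is $\sum_j\pi_jP_j$. Here $P_j$ is the product distribution on $\{\pm1\}^n$ whose mean $x_j$ has entries

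$$x_{ij}=A_{ij}(2\alpha_{ij}-1).$$

A *parameter* is a pair $(\pi,\alpha)$, or equivalently $(\pi,x)$. A *label swap* permutes the pairs $(\pi_j,P_j)$.

**Faults** We call $(i,j)$ a *fault* if $\alpha_{ij}\le1/2$, that is, if $A_{ij}x_{ij}\le0$. Let $\Theta_f$ be the set of parameters with at most $f$ faults in each class. The locations of the faults are unknown and may differ between classes. The table *tolerates $f$ faults* if distinct parameters in $\Theta_f$ give distinct vote distributions. This definition allows neither exceptional parameters nor label swaps.

Let $d(A)$ be the minimum Hamming distance between two columns of $A$.

**Example 1.** Take three stripe detectors and three claw detectors. Each stripe–claw pair singles out every animal, so Theorem 1 of Yu et al. applies. Give detectors of the same kind the same accuracies. The following two parameters have no faults and induce the same distribution on all six votes (Appendix D).

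| Class | $252\pi$ | stripes | claws | $252\pi'$ | stripes′ | claws′ |
|---|---|---|---|---|---|---|
| TIGER | 1 | .86 | .74 | 1 | .74 | .86 |
| ZEBRA | 27 | .54 | .74 | 8 | .56 | .86 |
| HORSE | 216 | .56 | .54 | 216 | .54 | .56 |
| LION | 8 | .86 | .56 | 27 | .74 | .54 |

### 3.2 Main Results

**An Exact Criterion** Example 1 has $d(A)=3$. Our first theorem shows that, for a typical table with enough rows, distance three would have been sufficient.

**Theorem 1.** There is an absolute constant $C$ such that, if $n\ge C\ln k$, a uniformly random table has the following property with probability at least $1-\exp(-n/C)$. For every integer $f\ge0$,

$$A\text{ tolerates }f\text{ faults}\iff d(A)\ge2f+3.$$

When this inequality holds, any parameter whatsoever with the same vote distribution as some $\theta\in\Theta_f$ is a label swap of $\theta$.

The proof is in Appendix B. Only the table is random. The parameters may be chosen adversarially afterward, with accuracies arbitrarily close to $1/2$.

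By Hoeffding's inequality, $d(A)\ge n/2-\sqrt{2n\ln k}$ with probability at least $1-k^{-2}$. Hence $O(\varepsilon^{-2}\log k)$ random detectors identify the model whenever, on each class, a fraction $3/4+\varepsilon$ of them beat chance.

**Smaller Majorities** Below three quarters, faults can make two classes indistinguishable. We show that only small obstructions can arise. At a given parameter, call a nonempty set $J$ of classes *ambiguous* if

$$\sum_{j\in J}\pi_jP_j=\sum_{j\in J}\pi'_jP'_j$$

for some positive weights and product distributions that are not a reordering of the original pairs. Supersets of ambiguous sets are ambiguous. A parameter is identifiable up to label swapping exactly when it has no ambiguous set.

For $0<\varepsilon\le1/2$, let $q(\varepsilon)$ be the least integer $q\ge3$ with $6\ln(1+q/3)\le\varepsilon^2q$. Then $q(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$, independently of $n$ and $k$.

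**Theorem 2.** Let $q=q(\varepsilon)$ and $n\ge8q\varepsilon^{-2}\ln k$. A uniformly random table has the following property with probability at least $1-\exp(-\varepsilon^2n)$. At every parameter with at most $(1/2-\varepsilon)n$ faults per class, every minimal ambiguous set has fewer than $q$ classes.

In words, such a parameter is identifiable up to label swapping if and only if all its submixtures on fewer than $q$ classes are.

The proof is also in Appendix B. A large minimal ambiguous set forces groups of detectors to have low rank, and we show that few sign matrices permit this. The main step treats a whole matrix of means as a single point. If its columns have rank $r$ as product vectors, then the product vector of that point is a combination of product vectors of matrices with only $r$ distinct columns. These span a small space. Forster's theorem converts this dimension bound into a bound on the number of sign matrices.

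### 3.3 Other Partial Labelers

**Rare Attributes** The label sets need not be balanced or identically distributed.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $0<p\le1/2$, and let the entries of $A$ be independent with $P(A_{ij}=1)\in[p,1-p]$. If $n\ge Cp^{-1}\ln k$, then $A$ tolerates zero faults with probability at least $1-\exp(-pn/C)$.

The proof is in Appendix C. In particular, *any* table with $n\ge2C\ln k$ rows acquires this guarantee, with high probability, after random flips of $O(\log k)$ entries per class on average.

The order $p^{-1}\ln k$ is optimal. Suppose each entry is $+1$ with probability $p$ and $n\le\ln k/(4p)$. Each column is then entirely negative with probability at least $k^{-1/2}$. So two columns coincide with probability tending to one as $k\to\infty$.

**Larger Codomains** In the general model of Yu et al., PLF $i$ has a family $T_i$ of possible label sets, of which $N_{ij}$ contain class $j$, where $0<N_{ij}<|T_i|$. Correct votes are uniform over the correct sets, and incorrect votes over the others. A random guess has accuracy $N_{ij}/|T_i|$, so we call $(i,j)$ a fault if $\alpha_{ij}$ does not exceed this value.

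Choose one $t_i\in T_i$ for each $i$, and let $A_{ij}=1$ exactly when $j\in t_i$. Replace each vote $G_i$ by $\mathbf 1[G_i=t_i]-1/|T_i|$. Its conditional mean $x_{ij}\in[-1,1]$ determines $\alpha_{ij}$, and $A_{ij}x_{ij}\le0$ exactly at faults. The multilinear moments of these variables are those of the detector model at $(\pi,x)$. Therefore, if $A$ tolerates $f$ faults, so do the original PLFs.

## 4 LOWER BOUNDS

No choice of table improves the order or the thresholds of Section 3.2.

**Theorem 4.** Let $A$ be any table of attribute detectors.

(a) If $d(A)\le2f+2$, then $A$ does not tolerate $f$ faults.

(b) If $k>3^{\lceil n/2\rceil}$, then $A$ does not tolerate even zero faults.

(c) If $n\le2k-2$, there is a parameter with at most $n/2+\sqrt{n\ln k}$ faults per class that has ambiguous sets, all of size greater than $n/2$.

The proof is in Appendix D. Averaging over pairs of columns gives Plotkin's bound $d(A)\le nk/(2(k-1))$. By part (a), three quarters therefore cannot be lowered as $k$ grows. Part (b) shows that at least $2\log_3k-1$ detectors are needed. Part (c) shows that Theorem 2 fails for every fixed fault rate above one half, with $n$ a sufficiently large multiple of $\ln k$.

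Part (b) also shows that Theorem 1 must exclude some tables. For large $n$, the Gilbert–Varshamov bound gives tables with $k>3^{\lceil n/2\rceil}$ and $d(A)\ge0.03n$. Appending constant rows preserves both their distance and their failure.

## 5 CONCLUSION

The assumption that most partial labelers beat chance can replace genericity and also resolve label swapping. For typical label sets it does so with the optimal order of labelers, under an exact minimum-distance criterion. Three quarters is the threshold for full identifiability, and one half is the threshold for all failures to be local. An explicit table with $O(\log k)$ rows would be a natural next step.

## A LIMITATIONS AND BROADER IMPACTS

Our results concern the exact vote distribution, and we prove no bounds on sample size or running time. The proof of Theorem 1 gives $C$ of order $10^5$, so it does not certify existing attribute benchmarks. We also give no efficient test of whether a particular table is typical. Conditional independence and class-independent abstention are assumed throughout, and both should be checked before a fitted model is trusted.

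## B PROOFS OF THEOREMS 1 AND 2

**Background** For $z\in\mathbb R^N$, write

$$v(z)=(1,z_1)\otimes\cdots\otimes(1,z_N)=\Big(\prod_{i\in S}z_i\Big)_{S\subseteq[N]}.$$

The multilinear moments of $P_j$ form the vector $v(x_j)$. Such moments determine a measure on $\{\pm1\}^n$.

We use two published theorems.

*Sign rank* (Forster, 2002). A real $M\times M'$ matrix with sign pattern $H\in\{\pm1\}^{M\times M'}$ has rank at least $\sqrt{MM'}/\|H\|$, where $\|H\|$ is the spectral norm.

*Splitting* (Lovitz and Petrov, 2023; Corollary 10 in the arXiv version). Let $E$ be a multiset of at least two nonzero product tensors with $s\ge2$ factors. Let $d_a$ be the dimension spanned by their $a$-th factors. If $|E|\le1+\sum_{a=1}^s(d_a-1)$, then $E$ *splits*: it can be partitioned into two nonempty parts whose spans intersect only in zero.

**Ambiguity Forces Low Rank** For a real matrix $z$ and a set $B$ of its rows, let $z_{B,j}$ be column $j$ restricted to $B$. Define

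$$r_B(z)=\dim\operatorname{span}\{v(z_{B,j}):j\text{ a column of }z\}.$$

We write $x_J$ and $A_J$ for the submatrices on the columns in $J$. The first lemma adapts the argument by which Lovitz and Petrov derive their uniqueness criterion.

**Lemma 1.** Let $J$ be a minimal ambiguous set of size $m$. Then $m\ge2$, and every partition of the rows into nonempty blocks $B_1,\dots,B_s$ with $s\ge2$ satisfies

$$\sum_{a=1}^s\big(r_{B_a}(x_J)-1\big)\le2m-2.\tag{1}$$

In particular, at most $2m-2$ rows of $x_J$ are nonconstant.

*Proof.* A single weighted distribution determines its weight and itself, so $m\ge2$. Note also that the submixture of an unambiguous set has no representation with fewer terms. Otherwise, dividing one term into pieces would give infinitely many representations of the original length.

Take a second representation $(\pi'_j,x'_j)_{j\in J}$ for $J$. Let $E$ consist of the $2m$ tensors $\pi_jv(x_j)$ and $-\pi'_jv(x'_j)$, which sum to zero.

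Suppose $E$ splits into $E_1$ and $E_2$. Then each part sums to zero. The coordinate $S=\emptyset$ shows that each part contains both primed and unprimed terms. The unprimed terms of $E_l$ are thus indexed by a nonempty proper subset $J_l\subset J$, which is unambiguous. So $E_l$ contains at least $|J_l|$ primed terms. Since the totals agree, it contains exactly $|J_l|$, and they represent a reordering of its unprimed terms. The two representations for $J$ then coincide, a contradiction.

Hence $E$ does not split. Regard its elements as product tensors with one factor per block. The splitting theorem gives $\sum_a(d_a-1)\le2m-2$, and $d_a\ge r_{B_a}(x_J)$. For the last claim, use blocks of one row. That claim is trivial when $n=1$. ∎

**Low Rank Permits Few Sign Patterns** The next two lemmas are the core of the argument.

**Lemma 2.** Let $Z\subseteq(\mathbb R\setminus\{0\})^N$. If $\{v(z):z\in Z\}$ spans a space of dimension $R$, then the points of $Z$ have at most $R^2$ sign patterns.

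*Proof.* Choose $M$ points with distinct sign patterns, and form the $M\times2^N$ matrix with rows $v(z)$. Its sign matrix $H$ has rows $v(\sigma)$ for distinct $\sigma\in\{\pm1\}^N$. Since $\langle v(\sigma),v(\sigma')\rangle=\prod_i(1+\sigma_i\sigma'_i)$, we have $HH^{\top}=2^NI$. Forster's theorem gives $R\ge\sqrt{M2^N}/2^{N/2}=\sqrt M$. ∎

**Lemma 3.** Let $1\le r\le m$. Let $Z$ be the set of $b\times m$ real matrices with no zero entries whose columns $z_1,\dots,z_m$ satisfy $\dim\operatorname{span}\{v(z_j)\}=r$. The matrices in $Z$ have at most

$$r^{2m}(1+m/r)^{2rb}$$

sign patterns.

*Proof.* View $z\in Z$ as one point of $\mathbb R^{bm}$, so that $v(z)=v(z_1)\otimes\cdots\otimes v(z_m)$. For each map $\phi:[m]\to[r]$, define

$$W_\phi=\operatorname{span}\big\{v(u_{\phi(1)})\otimes\cdots\otimes v(u_{\phi(m)}):u_1,\dots,u_r\in\mathbb R^b\big\}.$$

This space does not depend on $z$.

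Put $m_a=|\phi^{-1}(a)|$. Each coordinate of the displayed tensor is a monomial in which every entry of $u_a$ has exponent at most $m_a$. Collecting equal monomials writes the tensor as a combination of fixed vectors, one for each monomial. By the inequality of arithmetic and geometric means,

$$\dim W_\phi\le\prod_{a=1}^r(m_a+1)^b\le(1+m/r)^{rb}.$$

Given $z\in Z$, choose columns $u_1,\dots,u_r$ of $z$ such that every $v(z_j)$ can be written as $\sum_ac_{ja}v(u_a)$. Expanding the tensor product gives

$$v(z)=\sum_{\phi}\Big(\prod_{j=1}^mc_{j,\phi(j)}\Big)\,v(u_{\phi(1)})\otimes\cdots\otimes v(u_{\phi(m)})\ \in\ \sum_\phi W_\phi .$$

All the vectors $v(z)$ therefore lie in one space of dimension at most $r^m(1+m/r)^{rb}$. Apply Lemma 2 with $N=bm$. ∎

Now let $\varepsilon$, $q$, and $n$ be as in Theorem 2. Fix a partition of the rows into $q$ nonempty blocks $B_a$, each of size at most $n/q+1$. Let $\mathcal D_m$ be the set of sign patterns of $n\times m$ matrices $z$ that have no zero entries and satisfy $\sum_a(r_{B_a}(z)-1)\le2m-2$.

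**Lemma 4.** If $q\le m\le k$, then $k^m|\mathcal D_m|\le\exp(\tfrac32\varepsilon^2nm)$.

*Proof.* The ranks $r_a=r_{B_a}(z)$ lie in $[m]$, so there are at most $m^q\le k^m$ rank vectors. Each satisfies $\sum_ar_a\le2m-2+q\le3m$. The function $\psi(r)=r\ln(1+m/r)$ is increasing and concave, so

$$\sum_a\psi(r_a)\le q\,\psi(3m/q)=3m\ln(1+q/3)\le\varepsilon^2qm/2.$$

Apply Lemma 3 to each block. For a fixed rank vector, the logarithm of the number of sign patterns is at most

$$2qm\ln k+2(n/q+1)\sum_a\psi(r_a)\le m\,(2q\ln k+\varepsilon^2n+\varepsilon^2q).$$

Since $k\ge q\ge3$, we have $\varepsilon^2q\le q\ln k$. Therefore

$$\ln(k^m|\mathcal D_m|)\le m\big((3q+2)\ln k+\varepsilon^2n\big).$$

Finally, $(3q+2)\ln k\le4q\ln k\le\varepsilon^2n/2$. ∎

*Proof of Theorem 2.* Fix a set $J$ of $m\ge q$ classes and a pattern $H\in\mathcal D_m$. By Hoeffding's inequality, the probability that $A_J$ differs from $H$ in at most $(1/2-\varepsilon)nm$ entries is at most $\exp(-2\varepsilon^2nm)$. By Lemma 4, the probability that this happens for some $J$ and $H$ is at most

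$$\sum_{m\ge3}\exp(-\varepsilon^2nm/2)\le\exp(-\varepsilon^2n).\tag{2}$$

The last step uses $\exp(-\varepsilon^2n/2)\le1/2$.

Suppose it happens for no $J$ and $H$. Consider a parameter with at most $(1/2-\varepsilon)n$ faults per class, and suppose it has a minimal ambiguous set $J$ of size $m\ge q$. Then $x_J$ satisfies (1).

Add a small $\tau>0$ to every entry of $x_J$, so that no entry is zero and no nonzero entry changes sign. The map $(1,z)\mapsto(1,z+\tau)$ is the restriction of an invertible linear map, so all the ranks $r_{B_a}$ are unchanged. The resulting sign pattern lies in $\mathcal D_m$ and differs from $A_J$ only at faults. There are at most $(1/2-\varepsilon)nm$ of these, a contradiction. ∎

*Proof of Theorem 1.* Necessity is Theorem 4(a). For sufficiency, take $\varepsilon=1/5$ and $q=q(1/5)$.

For a set of four columns of $A$, let $w_i\in\{0,1,2\}$ be the smaller of the numbers of positive and negative entries in row $i$. Its mean is $5/4$. Consider three events:

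1. The conclusion of Theorem 2 holds.
2. The first two columns differ in at most $0.55n$ rows.
3. Every set of four columns has $\sum_iw_i\ge1.2n$.

For $C$ large enough, Theorem 2 applies and $n\ge40q$. With Hoeffding's inequality, the total failure probability is then at most

$$\exp(-n/25)+\exp(-n/200)+k^4\exp(-n/800)\le\exp(-n/C).$$

Assume all three events and $d=d(A)\ge2f+3$. By the second event, $f\le0.275n$. Suppose $\theta\in\Theta_f$ has a minimal ambiguous set $J$ of size $m$. By the first event, $m<q$. We contradict Lemma 1 by finding more than $2m-2$ nonconstant rows of $x_J$. Note that a nonconstant row of $A_J$ containing no fault is also nonconstant in $x_J$.

If $m=2$, there are at least $d-2f\ge3$ such rows.

If $m=3$, each nonconstant row of $A_J$ contributes exactly two to the sum of the three pairwise distances. So $A_J$ has at least $3d/2$ nonconstant rows. At most $3f$ contain a fault, which leaves at least $3(d-2f)/2>4$.

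If $m\ge4$, choose four classes in $J$. A row of $x$ that is constant on these classes contains at least $w_i$ faults among them. The sum of $w_i$ over such rows is therefore at most $4f\le1.1n$. The other rows contribute at least $0.1n$, and each contributes at most two. So there are at least $0.05n\ge2q>2m-2$ of them.

Thus $\theta$ has no ambiguous set. Any $\theta'$ with the same distribution satisfies $(\pi'_{\sigma(j)},x'_{\sigma(j)})=(\pi_j,x_j)$ for some permutation $\sigma$.

Suppose also that $\theta'\in\Theta_f$. Wherever $A_{ij}\ne A_{i\sigma(j)}$, either $(i,j)$ is a fault of $\theta$ or $(i,\sigma(j))$ is a fault of $\theta'$. Columns $j$ and $\sigma(j)$ therefore differ in at most $2f<d$ rows. Hence $\sigma$ is the identity and $\theta'=\theta$. ∎

## C PROOF OF THEOREM 3

*Proof.* Put $g=\lceil1/p\rceil$. Partition the rows into $\tilde n=\lfloor n/g\rfloor$ groups, each of size at least $g$. Take $\varepsilon=1/2$ and $q=q(1/2)$. For $C$ large enough,

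$$\tilde n\ge pn/4\ge32q\ln k.$$

Form $\tilde A$ and $\tilde x$ from $A$ and $x$ by multiplying the rows of each group entrywise. The entries of $\tilde A$ are independent, with means at most $(1-2p)^g\le\exp(-2)$ in absolute value. Each entry therefore takes a prescribed sign with probability less than $0.57<\exp(-1/2)$.

For $|J|=m$, it follows that $\tilde A_J$ equals a prescribed pattern with probability at most $\exp(-2\varepsilon^2\tilde nm)$. Define $\mathcal D_m$ for $\tilde n$ rows. As in (2), except with probability $\exp(-\tilde n/4)$, no $\tilde A_J$ with $m\ge q$ lies in $\mathcal D_m$.

Two columns of $\tilde A$ differ in each row with probability at least $0.49$. By Hoeffding's inequality, $d(\tilde A)\ge\tilde n/4\ge2q$ except with probability $k^2\exp(-\tilde n/10)$. For large $C$, the two failure probabilities sum to at most $\exp(-pn/C)$.

Assume neither failure occurs, and take a parameter with no faults. Then $\tilde x$ has sign pattern $\tilde A$. On a block made of whole groups, the product vectors of $\tilde x$ are coordinate projections of those of $x$, so their rank is no larger. Thus (1) holds for $\tilde x_J$ whenever $J$ is a minimal ambiguous set.

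If $m\ge q$, this puts $\tilde A_J$ in $\mathcal D_m$. If $m<q$, it allows $\tilde x_J$ at most $2m-2<2q$ nonconstant rows. Both are impossible, so there is no ambiguous set. Finally, the columns of $A$ are distinct, so every nontrivial label swap creates a fault. ∎

## D PROOFS OF THEOREM 4 AND EXAMPLE 1

We use a standard consequence of invariance of domain: a continuous map from a nonempty open subset of $\mathbb R^a$ to $\mathbb R^b$ is not injective when $a>b$.

*Proof of (a).* Let columns $j$ and $j'$ differ in at most $2f+2$ rows. Choose a set $R$ of $\min(n,2)$ rows such that at most $2f$ differences lie outside $R$. Outside $R$, set $x_{ij}=x_{ij'}=\pm1/2$. Use the common sign where the columns agree, and divide the differences so that each class receives at most $f$ faults. For the other classes, fix fault-free means and positive weights of total less than one.

Let the means of $j$ and $j'$ in $R$ range over open intervals of the correct sign, and vary the division of the remaining weight. This gives a $(2|R|+1)$-dimensional family in $\Theta_f$. Its vote distribution is determined by the $2^{|R|}-1$ nontrivial moments on $R$ of the two-class submixture. Since $2^{|R|}-1<2|R|+1$, two members of the family have the same distribution. ∎

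*Proof of (b).* The points $(2,3)$, $(1/2,-3)$, $(-1/2,-1/3)$, and $(-2,1/3)$ lie in the four open quadrants and satisfy $uw-u-w=1$. After division by four they lie in $(-1,1)^2$ and still satisfy a nontrivial multilinear equation. Their product vectors therefore span at most three dimensions.

We tensor this configuration, as in the familiar upper bound on the sign rank of Sylvester–Hadamard matrices. Pair the rows, and on each pair give every class the point with the signs prescribed by $A$. On an unpaired row, use $A_{ij}/2$. There are no faults, and the $k$ vectors $v(x_j)$ span at most $3^{\lceil n/2\rceil}<k$ dimensions.

So $\sum_jc_jv(x_j)=0$ for some $c\ne0$, and the coordinate $S=\emptyset$ gives $\sum_jc_j=0$. Adding a small multiple of $c$ to $\pi$ leaves the vote distribution unchanged. ∎

*Proof of (c).* A uniform $s\in\{\pm1\}^n$ differs from a given column in more than $n/2+\sqrt{n\ln k}$ rows with probability at most $k^{-2}$. Fix an $s$ for which this happens in no column.

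Set $x_{ij}=s_it_j$ with $0<t_1<\dots<t_k<1$. Up to the signs $s_i$, this is the classical mixture of binomials, and it meets the stated bound on faults. It has $2k-1$ free parameters. Its distribution depends only on the $n<2k-1$ numbers $\sum_j\pi_jt_j^l$, for $1\le l\le n$. Two distinct members therefore have the same distribution. They are not reorderings of each other, because the $t_j$ are increasing.

At either parameter, $[k]$ is ambiguous and any two columns of $x$ differ in every row. By Lemma 1, each minimal ambiguous set has $2m-2\ge n$. ∎

*Verification of Example 1.* In both parameters, the mean stripe vote of a class is $0.24\,t$ and its mean claw vote is $0.24\,(t+1)/(t-1)$. In the order of the table, $t=3,\frac13,-\frac12,-3$ for the first parameter and $t=2,\frac12,-\frac13,-2$ for the second.

These eight numbers are the roots of

$$Q(t)=(t^2-9)(t^2-4)(t^2-\tfrac14)(t^2-\tfrac19).$$

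The signed weights $252\pi_j$ and $-252\pi'_j$ equal $\frac{875}{3}(t-1)^3/Q'(t)$ at the corresponding roots. For a moment involving $a\le3$ stripe votes and $b\le3$ claw votes, the difference between the two models is therefore proportional to

$$\sum_{Q(t)=0}\frac{t^a(t+1)^b(t-1)^{3-b}}{Q'(t)}.$$

By Lagrange interpolation, this sum is the coefficient of $t^7$ in the numerator. The numerator has degree at most six, so the sum is zero. ∎
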